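# A Continuous t-Norm with Which Fuzzy Classifiers Solve Every Problem with Open Classes Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy if-then classifier with continuous operations and continuous fuzzy sets has open decision regions. We prove that for a suitable t-norm there is no further restriction. For every continuous t-conorm other than the maximum we construct a continuous t-norm such that every problem with finitely many (at least two) open classes in $[0,1]^p$, $p\ge2$, is solved exactly by $2^{O(p\log p)}$ rules per class. Neither the t-norm nor the number of rules per class depends on the classes. Each fuzzy set is the conjunction of two affine membership functions. It is Lipschitz continuous, but need not be piecewise monotone. Similarly, every continuous t-norm other than the minimum solves all these problems with a suitable continuous t-conorm and continuous fuzzy sets. Both exceptions are necessary. The main tool is a superposition theorem of Kolmogorov type for sufficiently smooth functions, in which both the inner and the outer functions are continuous and of bounded variation.

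## 1 Introduction

Klawonn and Klement [6] asked which classification problems a finite set of fuzzy if-then rules can solve exactly. They showed that max–min rules reproduce the graph of any piecewise monotone function as a class boundary in the plane. With continuous, piecewise monotone fuzzy sets, such rules fail for an oblique plane in three dimensions. Hyperplanes become possible when the bounded sum or the Łukasiewicz t-norm is used. Kuncheva [10] extended the planar result to graphs of arbitrary functions, and von Schmidt and Klawonn [15] explained the failure by showing that max–min classifiers use only two attributes locally. It has remained unclear how far a change of the operations can lead.

Approximation theorems do not answer this question, since they let the number of rules grow with the accuracy. This is criticized in [7], and Sugeno controllers with a bounded number of rules are nowhere dense [12]. The number of rules also grows in the recent two-layer rule systems of [16]. Exact representation by fuzzy systems is considered in [1], in a different setting where the answer depends on the continuum hypothesis.

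We show that the operations can remove every obstacle except the one imposed by continuity. There is a single continuous t-norm which, together with the bounded sum, solves every problem with open classes, and the number of rules per class depends only on the dimension. The classes may touch along fractal boundaries and have infinitely many components. Each premise contains two affine conditions per attribute. The t-norm can be chosen arbitrarily close to any continuous t-norm, and the bounded sum can be replaced by any continuous t-conorm except the maximum (Theorem 9). We also determine exactly which continuous t-norms and t-conorms have a partner of this power (Corollary 11).

The proof is related to Kolmogorov's theorem [9] that every continuous function on a cube has the form $\sum_q\varphi_q(\sum_i\psi_{qi}(x_i))$. The inner functions $\psi_{qi}$ can be fixed and Lipschitz continuous [3], but not fixed and continuously differentiable [17]. The outer functions $\varphi_q$ are merely continuous. This is not enough for us, because generators of t-norms are monotone. We prove that for sufficiently smooth functions both layers can be given bounded variation (Theorem 7).

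From [9] we borrow the use of staggered plateaus with separated values. Correcting errors at rapidly increasing frequencies goes back to Nash [13]. Storing information in one fixed monotone function is an idea that Maiorov and Pinkus [11] used for approximation by neural networks.

Section 2 fixes the notation, and Section 3 gives the negative results. Section 4 contains the superposition theorem, which is applied to fuzzy classifiers in Section 5.

## 2 Formal Framework

We use the framework of [6], with all domains rescaled to $[0,1]$. Let $p\ge2$, and let $\mathcal C$ be a finite set of at least two classes. A *classification problem* is a family $(U_C)_{C\in\mathcal C}$ of pairwise disjoint subsets of $[0,1]^p$. A *rule base* $\mathcal R$ is a finite set of rules

$R$: If $x_1$ is $\mu_R^{(1)}$ and $\ldots$ and $x_p$ is $\mu_R^{(p)}$ then class is $C_R$,

with fuzzy sets $\mu_R^{(i)}:[0,1]\to[0,1]$. Given a t-norm $T$ and a t-conorm $S$, put

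$$\mu_R(x)=T\big(\mu_R^{(1)}(x_1),\ldots,\mu_R^{(p)}(x_p)\big),\qquad \mu_C(x)=S\big(\mu_R(x):C_R=C\big),$$

where $\mu_C=0$ if $C$ has no rule. We set $\mathcal R(x)=C$ if $\mu_C(x)>\mu_{C'}(x)$ for all $C'\ne C$. If there is no such class, $\mathcal R(x)$ is *unknown*. The rule base *solves* the problem if $\mathcal R^{-1}(C)=U_C$ for all $C$.

When $T$, $S$ and the fuzzy sets are continuous, each $\mathcal R^{-1}(C)$ is open in $[0,1]^p$. We call a problem *open* if all $U_C$ are open in $[0,1]^p$. A pair $(T,S)$ of continuous operations is *universal* if every open problem, in every dimension $p\geq 2$, is solved by a rule base with continuous fuzzy sets.

A *ramp* is a non-constant affine map $[0,1]\to[0,1]$. A rule is a *ramp rule* if each of its fuzzy sets has the form

$$\mu_R^{(i)}=T(\nu_i^\uparrow,\nu_i^\downarrow)$$

with an increasing ramp $\nu_i^\uparrow$ and a decreasing ramp $\nu_i^\downarrow$. Such a premise imposes a fuzzy lower bound and a fuzzy upper bound on each attribute, just as a crisp box imposes two inequalities.

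We need the ordinal sum representation of continuous t-norms [8, Chap. 5]. The points $a$ with $T(a,a)<a$ form a union of disjoint open intervals, the *components* of $T$. Only the minimum has no component. Each component $(\alpha,\beta)$ has a *generator*, a continuous, strictly decreasing function $t:[\alpha,\beta]\to[0,\infty]$ with $t(\beta)=0$ and

$$T(a,b)=t^{-1}\big(\min\{t(a)+t(b),\,t(\alpha)\}\big)\qquad(a,b\in[\alpha,\beta]).$$

If $a$ and $b$ do not lie in a common component, then $T(a,b)=\min\{a,b\}$. The t-norm is *strict* if $(0,1)$ is a component and $t(0)=\infty$. Every decreasing homeomorphism $t:[0,1]\to[0,\infty]$ generates a strict t-norm.

The dual statements hold for t-conorms. In particular, a continuous t-conorm $S\ne\max$ has a component $(\alpha,\beta)$ with a continuous, strictly increasing generator $s$, $s(\alpha)=0$, and

$$s\big(S(a_1,\ldots,a_N)\big)=\sum_q s(a_q)\quad\text{if all }a_q\in[\alpha,\beta]\text{ and }\sum_q s(a_q)<s(\beta).\tag{1}$$

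Finally, every continuous t-norm or t-conorm is a uniform limit of strict ones [14].

## 3 Maximum, Minimum and the Usual Operations

We first show that the customary pairs are not universal. A set or function is called *definable* if it is definable in a given o-minimal expansion of the real field. Semialgebraic sets are definable in every such structure. By Wilkie's theorem [18], one such structure contains all operations described by finitely many cases in terms of arithmetic, $\exp$ and $\log$. This includes the product and the Łukasiewicz, Hamacher, Frank and Yager operations. We use only the fact that the sections of a definable set $\Delta\subseteq\mathbb R^k\times\mathbb R^k$ form a family of finite Vapnik–Chervonenkis dimension [2, Chap. 5].

**Theorem 1.** *There is an open problem in $[0,1]^2$ with classes $P$ and $N$ that no rule base solves, even with arbitrary fuzzy sets, in any of the following cases:*

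*(i) $T$ is continuous and $S=\max$.*

*(ii) $T=\min$ and $S$ is continuous.*

*(iii) $T$ and $S$ are definable in a common o-minimal expansion of the real field.*

*Proof.* For each $m\ge1$ choose distinct numbers $x_1,\ldots,x_m$ and $y_I$, $I\subseteq\{1,\ldots,m\}$, in $(2^{-m},2^{1-m})$. Around each point $(x_j,y_I)$ with $j\in I$ place an open disc that lies in $(2^{-m},2^{1-m})^2$ and contains no other point $(x_{j'},y_{I'})$. Let $U_P$ be the union of all these discs, and let $U_N$ be the complement of its closure.

Suppose that a rule base solves this problem. It suffices to find maps $F,G:[0,1]\to\mathbb R^k$ and a definable set $\Delta$ with

$$(x,y)\in U_P\iff(F(x),G(y))\in\Delta.$$

Indeed, the sections of $\Delta$ then shatter $F(x_1),\ldots,F(x_m)$ for every $m$, which is impossible. In case (iii), let $F$ and $G$ list the membership degrees of $x$ and $y$.

In case (i) we encode membership degrees by triples. If $a$ lies in a component $(\alpha,\beta)$ of $T$ with generator $t$, its code is $(\alpha,t(a),1/t(\alpha))$, where $1/\infty=0$. Otherwise its code is $(a,0,0)$. Let $a$ and $a'$ have the codes $(l,\tau,\kappa)$ and $(l',\tau',\kappa')$. Then

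$$a<a'\iff l<l'\ \text{ or }\ \big(l=l'\text{ and }(\tau=0<\tau'\text{ or }\tau>\tau'>0)\big).$$

The two degrees share a component exactly when $l=l'$ and $\tau,\tau'>0$. In that case $T(a,a')$ has the code $(l,\tau+\tau',\kappa)$ if $\kappa(\tau+\tau')<1$, and $(l,0,0)$ otherwise. In all other cases $T(a,a')=\min\{a,a'\}$.

Thus $T$, $\max$ and $<$ are semialgebraic in the codes, and we let $F$ and $G$ list the codes of the membership degrees. Case (ii) follows in the same way by encoding $1-a$ with respect to the t-norm dual to $S$. □

For continuous t-norms and fuzzy sets, the number of rules must also grow with the dimension.

**Theorem 2.** *For each $p\ge2$ there is an open problem in $[0,1]^p$ that requires at least $p-1$ rules whenever $T$ and the fuzzy sets are continuous.*

*Proof.* Let $U_P=\bigcup_{i=1}^{p-1}\{x:3i<3p\,x_p<3i+1+x_i\}$, and let $U_N$ be the complement of its closure. The section of $U_P$ over $(x_1,\ldots,x_{p-1})$ determines this point. By associativity, the section of $\mathcal R^{-1}(P)$ depends only on the vector

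$$\Big(T\big(\mu_R^{(1)}(x_1),\ldots,\mu_R^{(p-1)}(x_{p-1})\big)\Big)_{R\in\mathcal R}.$$

A solution therefore gives a continuous injection of $[0,1]^{p-1}$ into $\mathbb R^{|\mathcal R|}$. Invariance of domain yields $|\mathcal R|\ge p-1$. □

## 4 Superpositions of Functions of Bounded Variation

In this section we write a smooth function of $n$ variables as $\sum_q\varphi_q(\sum_i\psi_{qi}(x_i))$, with all functions continuous and of bounded variation.

The terms are divided into two systems. When the inner functions of a system run along a fine grid, that system can take up a small correction at little cost in variation. The correction pushes it off the grid. Moving it to a new and finer grid causes an error, which is taken up by the other system. The two systems alternate in this way.

The notation of this section is local. Fix $n\ge2$ and put

$$a=2n+1,\quad b=8n+4,\quad c=6n+2,\quad A=(2n+3)b,\quad D=Ac+1,\quad D^*=D+2a.$$

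The symbol $\lesssim$ denotes an inequality up to a factor depending only on $n$. Auxiliary cutoff functions are fixed once and for all. Functions of $x$ or $x_i$ have period $1$ in each variable, and "smooth" means $C^\infty$. For $L\ge1$ let

$$\|g\|_L=\max_{|\beta|\le D}L^{-|\beta|}\sup|\partial^\beta g|.$$

This norm is non-increasing in $L$, and $\|gh\|_L\lesssim\|g\|_L\|h\|_L$.

For $\varphi:\mathbb R\to\mathbb R$ and $u,v\in\mathbb R^n$ define

$$B_\varphi(u,v)=\sum_{\sigma,\tau\in\{0,1\}^n}\varphi(\sigma\cdot u+\tau\cdot v).\tag{2}$$

A *block* consists of a smooth outer function $\varphi$, smooth inner functions $u_i(x_i)$ and $v_i(x_i)$ for $i=1,\ldots,n$, and a fixed *phase* $\pi\in\{0,1\}^n$. Its *value* is the function $x\mapsto B_\varphi(u(x),v(x))$. For $\Lambda\ge1$, the block is *$\Lambda$-bounded* if the $j$-th derivatives of all these functions of one variable are bounded by $\Lambda^j$ for $1\le j\le D^*$.

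**Lemma 3.** *Let $\Lambda,L\ge1$ and $0<\varepsilon\le1$. Consider a block with $|\varphi^{(j)}|\le\Lambda^j$ for $1\le j\le D+1$, whose inner functions have $j$-th derivatives $\lesssim L^j$ for $1\le j\le D$. If a function $z$ with $\|z\|_L\lesssim\varepsilon$ is added to each inner function, then the change $r$ of the value satisfies $\|r\|_{\Lambda L}\lesssim\Lambda\varepsilon$.*

*Proof.* Collect the inner functions in a vector $\gamma$ and the added functions in a vector $z$. Then

$$r=\int_0^1\nabla B_\varphi(\gamma+tz)\cdot z\,dt.$$

The derivatives of $\gamma+tz$ of order $1\le j\le D$ are $\lesssim L^j$. By the chain rule, $\|\nabla B_\varphi(\gamma+tz)\|_{\Lambda L}\lesssim\Lambda$. The product estimate gives the claim. □

The form (2) is chosen because it allows a table of numbers to be read off exactly, while any single variable can switch the reading off.

**Lemma 4.** *Let $M\in\mathbb N$, $\lambda>0$ and $8n\lambda(M+1)^n\le\delta\le1$. Put $d_i=4n(M+1)^{i-1}$. Let numbers $w_k$ with $|w_k|\le W$ be given for $k\in\{1,\ldots,M\}^n$. There is a smooth function $\eta$ with*

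$$|\eta^{(j)}|\lesssim W\lambda^{-j}\quad(0\le j\le D^*),\qquad\int_{-2n}^{2n}|\eta'|\lesssim WM^n/\delta\tag{3}$$

*and the following properties.*

*(i) $B_\eta(u,v)=0$ if some $u_i$ or $v_i$ is an odd multiple of $\delta$.*

*(ii) $B_\eta(u,v)=w_k\,h_1\cdots h_n$ if, for every $i$, we have $|h_i|\le1$, the number $u_i-\lambda h_i$ is an odd multiple of $\delta$, and $v_i-\lambda d_ik_i$ is an even multiple of $\delta$.*

*Proof.* Fix a smooth function $P$ with support in $(-2n,2n)$ and $P(y)=(-y)^n/n!$ on $[-n,n]$. The numbers $d\cdot k$ are distinct multiples of $4n$ between $4n$ and $4n((M+1)^n-1)$. Hence the terms of

$$\eta_0(t)=\sum_k w_k\,P(t/\lambda-d\cdot k)$$

have disjoint supports inside $(0,\delta/2)$. Put $\eta(t)=\sum_{j\in\mathbb Z}(-1)^j\eta_0(t-j\delta)$. Each bump has variation $\lesssim W$, and the number of bumps meeting $[-2n,2n]$ is $\lesssim M^n/\delta$. So (3) holds.

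We have $\eta(t+\delta)=-\eta(t)$. In case (i), the terms of (2) that differ only in the corresponding $\sigma_i$ or $\tau_i$ therefore cancel.

In case (ii), we use that $\eta=\eta_0$ on $[-\delta/2,\delta/2]$ and obtain

$$B_\eta(u,v)=\sum_{\sigma,\tau}(-1)^{|\sigma|}\,\eta_0\Big(\lambda\,\sigma\cdot h+\lambda\sum_i\tau_id_ik_i\Big).$$

If some $\tau_i$ is zero, then $\frac1{4n}\sum_i\tau_id_ik_i$ has a zero among its $n$ digits in base $M+1$. In that case $\sum_i\tau_id_ik_i$ has distance at least $4n$ from every $d\cdot k'$, and the term vanishes because $|\sigma\cdot h|\le n$. What remains is

$$\frac{w_k}{n!}\sum_\sigma(-1)^{n-|\sigma|}(\sigma\cdot h)^n,$$

which equals $w_kh_1\cdots h_n$ by the polarization identity. □

Let $E_0=\mathbb Z+(\frac38,1)$ and $E_1=E_0+\frac12$. These open sets cover $\mathbb R$. For $K\in\mathbb N$ and $\delta=K^{-a}$, we say that a block is *parked at $K$* if for all $i$ and $x$:

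- at least one of $u_i(x)$ and $v_i(x)$ is an odd multiple of $\delta$;
- if $Kx\in E_{\pi_i}$, then $u_i(x)$ is an odd and $v_i(x)$ is an even multiple of $\delta$.

A *bank* is a family of blocks indexed by the triples $(\beta,\kappa,\pi)$ with $\beta\in\mathbb N_0^n$, $|\beta|<D$ and $\kappa,\pi\in\{0,1\}^n$, where $\pi$ is the phase of the block. The value of a family of blocks is the sum of their values. The next lemma shows that a parked bank can take up a slowly varying function multiplied by rapidly varying functions of one variable.

**Lemma 5.** *Let all blocks of a bank be $\Lambda$-bounded and parked at $K$. Let $M$ be even, $K\le M\le L$, $\Lambda\le L$, $\lambda>0$ and $8n\lambda(L+1)^n\le K^{-a}$. Let $g\in C^D$ satisfy $\|g\|_{M/K}\le W$. Let $\theta_1,\ldots,\theta_n$ be smooth, with $|\theta_i|\le1$ and $|\theta_i^{(j)}|\lesssim L^j$ for $j\le D^*$.*

*Then one can add smooth functions $\eta$ to the outer functions and smooth functions $z$, independent of $g$, to the inner functions, with*

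$$|\eta^{(j)}|\lesssim W\lambda^{-j},\qquad\int_{-2n}^{2n}|\eta'|\lesssim WM^nK^a,\qquad|z^{(j)}|\lesssim\lambda L^{n+j}\qquad(0\le j\le D^*),$$

*so that the value of the bank increases by $g(x)\prod_i\theta_i(x_i)+r''(x)$, where*

$$\|r''\|_{\Lambda L}\lesssim WK^{-D}+\Lambda\lambda L^n.$$

*Proof.* We fix smooth cutoff functions with values in $[0,1]$ as follows.

- The function $\xi$ has support in $[-\frac23,\frac23]$ and satisfies $\sum_{k\in\mathbb Z}\xi(y-k)=1$.
- The function $\tilde\xi$ equals $1$ on $[-\frac23,\frac23]$ and has support in $(-1,1)$.
- The functions $\chi_0,\chi_1,\tilde\chi_0,\tilde\chi_1$ have period $1$, and $\chi_0+\chi_1=1$. Each $\tilde\chi_m$ equals $1$ on the support of $\chi_m$ and vanishes outside $E_m$.

For $k\in\mathbb Z^n$ put $w_{\beta,k}=\partial^\beta g(k/M)/(\beta!\,M^{|\beta|})$. This number depends only on $k$ modulo $M$, and $|w_{\beta,k}|\le W$. We patch the Taylor polynomials of $g$ together:

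$$g_M(x)=\sum_{k\in\mathbb Z^n}\ \sum_{|\beta|<D}w_{\beta,k}\prod_i\xi(Mx_i-k_i)\,(Mx_i-k_i)^{\beta_i}.\tag{4}$$

On the support of the $k$-th cutoff, the difference between $g$ and its Taylor polynomial at $k/M$ has derivatives of order $j\le D$ that are $\lesssim W(M/K)^DM^{j-D}$. At most $2^n$ cutoffs overlap, so

$$\|g-g_M\|_M\lesssim WK^{-D}.\tag{5}$$

Consider the block $(\beta,\kappa,\pi)$. For $k\in\mathbb Z$ let $\bar k\in\{1,\ldots,M\}$ be its residue modulo $M$, and define

$$h_i(x)=\theta_i(x)\,\chi_{\pi_i}(Kx)\sum_{k\equiv\kappa_i\ (2)}\xi(Mx-k)(Mx-k)^{\beta_i},$$

$$q_i(x)=\tilde\chi_{\pi_i}(Kx)\sum_{k\equiv\kappa_i\ (2)}\bar k\,\tilde\xi(Mx-k).$$

These functions are periodic because $M$ is even. In each sum the terms have disjoint supports, so $|h_i|\le1$ and $|q_i|\le M$. Apply Lemma 4 to the table $(w_{\beta,k})_k$ with $\delta=K^{-a}$. Add the resulting $\eta$ to $\varphi$, add $\lambda h_i$ to $u_i$, and add $\lambda d_iq_i$ to $v_i$. The stated bounds on $\eta$ and $z$ follow directly.

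We evaluate $B_\eta$ at the new inner functions. Suppose first that $h_i(x_i)\ne0$ for all $i$. Then $Kx_i\in E_{\pi_i}$ and $q_i(x_i)=\bar k_i$, where $k_i$ is the only index contributing to $h_i(x_i)$. By Lemma 4(ii), the result is $w_{\beta,k}\prod_ih_i(x_i)$.

Suppose next that $h_i(x_i)=0$ for some $i$. If $Kx_i\in E_{\pi_i}$, then $u_i(x_i)$ is still an odd multiple of $\delta$. If not, both $u_i(x_i)$ and $v_i(x_i)$ are unchanged, and one of them is an odd multiple of $\delta$. By Lemma 4(i), the result is $0$.

In both cases we obtain $\prod_i\theta_i(x_i)\chi_{\pi_i}(Kx_i)$ times the part of (4) that belongs to $\beta$ and to $k\equiv\kappa\pmod2$. The sum over the bank is exactly $g_M\prod_i\theta_i$.

Finally, $B_{\varphi+\eta}=B_\varphi+B_\eta$. By Lemma 3, the terms $B_\varphi$ change by $\lesssim\Lambda\lambda L^n$ in the norm $\|\cdot\|_{\Lambda L}$. Together with (5), this proves the lemma. □

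We now show that any block can be parked, and that the resulting error has the form required by Lemma 5. It is essential that the rapidly varying factors are the same for all blocks, since this keeps the number of banks bounded.

Fix a smooth non-decreasing function $\rho$ with $\rho(y+1)=\rho(y)+1$ and $\rho=1$ on $[\frac18,1]$. For $m\in\{0,1,4,5\}$ put

$$\omega_m(y)=\rho(y-m/8)-y.$$

These functions have period $1$, and $|\omega_m|\le1$. Let $\mathcal A$ be the set of multi-indices $\alpha=(\alpha_{i,m})\in\mathbb N_0^{4n}$ with $0<|\alpha|<2a$.

**Lemma 6.** *Let a block be $\Lambda$-bounded, and let $K\ge\Lambda^4$ be an integer. Its inner functions can be changed, independently of the outer function, so that the block is parked at $K$ and the following statements hold.*

*(i) Each inner function changes uniformly by $\lesssim\Lambda/K$. Its variation over a period increases by $\lesssim1/K$. Its new $j$-th derivative is $\lesssim(\Lambda K)^j$ for $1\le j\le D^*$.*

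*(ii) The value of the block increases by*

$$\sum_{\alpha\in\mathcal A}g_\alpha(x)\prod_i\theta_{\alpha,i}(x_i)+r'(x),\qquad\theta_{\alpha,i}(x_i)=\prod_m\omega_m(Kx_i)^{\alpha_{i,m}},\tag{6}$$

*where $\|g_\alpha\|_{\Lambda^2}\lesssim\Lambda^2/K$ and $\|r'\|_{\Lambda^2K}\lesssim\Lambda K^{-a}$.*

*Proof.* Let $\delta=K^{-a}$, and fix a smooth $\zeta$ with support in $(-\frac12,\frac12)$ and $\zeta(0)=1$. For a given $i$ put

$$U(y)=u_i(y/K)+\sum_{j\in\mathbb Z}\varepsilon_j\,\zeta(y-j).$$

Here the numbers $\varepsilon_j=\varepsilon_{j+K}\in[-\delta,\delta]$ are chosen so that every $U(j)$ is an odd multiple of $\delta$. Define $V$ from $v_i$ in the same way, with even multiples. With $y=Kx-\pi_i/2$, the new inner functions are

$$\tilde u_i(x)=U\big(\rho(y-\tfrac18)\big),\qquad\tilde v_i(x)=V(\rho(y))+\delta\big(\rho(y)-\rho(y-\tfrac28)\big).$$

Both have period $1$.

If $y\notin\mathbb Z+(\frac18,\frac28)$, then $\rho(y-\frac18)$ is an integer, so $\tilde u_i(x)$ is an odd multiple of $\delta$. If $y\in j+(\frac18,\frac28)$ with $j\in\mathbb Z$, then $\tilde v_i(x)=V(j+1)+\delta$ is an odd multiple. If $y\in j+(\frac38,1)$, then $\tilde v_i(x)=V(j+1)$ is an even multiple. Thus the block is parked.

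Each inner function $w$ has been replaced by

$$w\big(x+\omega_m(Kx)/K\big)+z(x),\qquad|z^{(j)}|\lesssim\delta K^j\quad(0\le j\le D^*),\tag{7}$$

where $m=4\pi_i+1$ for $w=u_i$ and $m=4\pi_i$ for $w=v_i$. The map $x\mapsto x+\omega_m(Kx)/K$ is continuous and non-decreasing, and it commutes with translation by $1$. The first term of (7) therefore has the same variation over a period as $w$. The second has variation $\lesssim\delta K\le1/K$. The rest of (i) follows from the mean value theorem and the chain rule.

For (ii), we first omit the terms $z$. For $y=(y_{i,m})\in\mathbb R^{4n}$, let $G(x,y)$ be the value of the original block when each inner function is evaluated at $x_i+y_{i,m}$, with $m$ as in (7). The derivatives of $G$ of order $1\le j\le D^*$ are $\lesssim\Lambda^{2j}$. Taylor's formula with integral remainder gives

$$G(x,y)-G(x,0)=\sum_{\alpha\in\mathcal A}\frac{\partial_y^\alpha G(x,0)}{\alpha!}\,y^\alpha+\sum_{|\alpha|=2a}G_\alpha(x,y)\,y^\alpha,$$

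where the derivatives of $G_\alpha$ of order $0\le j\le D$ are $\lesssim\Lambda^{4a+2j}$.

Substitute $y_{i,m}=\omega_m(Kx_i)/K$. The first sum becomes the sum in (6), with

$$g_\alpha=K^{-|\alpha|}\,\partial_y^\alpha G(\cdot,0)/\alpha!,\qquad\|g_\alpha\|_{\Lambda^2}\lesssim(\Lambda^2/K)^{|\alpha|}\le\Lambda^2/K.$$

In the norm $\|\cdot\|_{\Lambda^2K}$, the second sum is $\lesssim(\Lambda^2/K)^{2a}\le K^{-a}$. By Lemma 3 with $L=\Lambda K$, restoring the terms $z$ contributes $\lesssim\Lambda\delta$ in the same norm. □

We can now let the two systems alternate.

**Theorem 7.** *For each $n\ge2$ there are numbers $D=O(n^3)$ and $Q=2^{O(n\log n)}$, and continuous functions $\psi_{qi}:[0,1]\to[-2,2]$ of bounded variation, with the following property. For every $f\in C^D(\mathbb R^n)$ there are absolutely continuous functions $\varphi_q:[-2n,2n]\to\mathbb R$ such that*

$$f(x)=\sum_{q=1}^{Q}\varphi_q\Big(\sum_{i=1}^n\psi_{qi}(x_i)\Big)\qquad\text{for all }x\in[0,1]^n.$$

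*Proof.* After shrinking the cube by the factor $\frac12$ and applying a cutoff, we may assume that $f$ is periodic. A *system* consists of $|\mathcal A|+2$ banks. For an even integer $K$, we say that an ordered pair of systems is *in state $K$* if

- (a) all blocks are $K^b$-bounded,
- (b) all blocks of the first system are parked at $K$, and
- (c) the difference $r$ between $f$ and the total value of both systems satisfies $\|r\|_{K^3}\le K^{-c}$.

Let $K_0$ be even and sufficiently large in terms of $n$. Multiplying $f$ by a positive constant, we may assume $\|f\|_1\le K_0^{-c}$. Then the choice $\varphi=0$, $u_i=K_0^{-a}$, $v_i=0$ in all blocks is in state $K_0$.

Suppose that we are in a state $K\ge K_0$. Put

$$H=K^A,\qquad\Lambda=K^b,\qquad L=H^2,\qquad\lambda=H^{1-b}.$$

Note that $\lambda L^n=H^{-c-1}$. Since $H\ge\Lambda^4$, Lemma 6 parks all blocks of the second system at $H$. Summing over these blocks, we see that the value of this system increases by an expression (6), with $H$ in place of $K$, where

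$$\|g_\alpha\|_{K^{2b}}\lesssim K^{2b-A},\qquad\|r'\|_{K^{2b}H}\lesssim K^bH^{-a}.$$

Now apply Lemma 5 to the banks of the first system with the following data. The second row uses one bank for each $\alpha\in\mathcal A$.

| $g$ | $\theta_i$ | $M$ | $W\lesssim$ | $WM^nK^a\lesssim$ |
|---|---|---|---|---|
| $r$ | $1$ | $K^4$ | $K^{-c}$ | $K^{4n+a-c}$ |
| $-g_\alpha$ | $\theta_{\alpha,i}$ | $K^{2b+1}$ | $K^{2b-A}$ | $K^{2b+n(2b+1)+a-A}$ |
| $-r'$ | $1$ | $H^2$ | $K^bH^{-a}$ | $K^{a+b-A}$ |

The hypotheses of Lemma 5 hold. In every row, $M$ is even, $K\le M\le L$ and $\|g\|_{M/K}\le W$. For the last row this uses $H^2/K\ge K^{2b}H$. Moreover, $\Lambda\le L$ and $|\theta_{\alpha,i}^{(j)}|\lesssim H^j$. The number $8n\lambda(L+1)^n\lesssim H^{-c-1}$ is less than $K^{-a}$ because $K_0$ is large. By the choice of the exponents, every entry in the last column is at most $K^{-1}$.

The main terms added to the first system cancel both $r$ and the change of the second system. Only the remainders $r''$ of Lemma 5 are left. Since $\Lambda L\le H^3$ and $D=Ac+1$, the new difference satisfies

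$$\|r_{\rm new}\|_{H^3}\lesssim K^{-D}+K^bH^{-c-1}\lesssim K^{-1}H^{-c}.$$

As $K_0$ is large, (c) holds with $H$ in place of $K$.

For $1\le j\le D^*$, the $j$-th derivatives of the new outer functions are $\lesssim\Lambda^j+H^{(b-1)j}$, and those of the new inner functions are $\lesssim H^{2j}$. So (a) holds with $H$ in place of $K$ as well. After exchanging the two systems we are in state $H$.

In this step every inner and outer function changed uniformly by $\lesssim1/K$. The variation of each inner function increased by $\lesssim1/H+\lambda L^{n+1}\lesssim1/K$. The derivative of each outer function changed by $\lesssim1/K$ in $L^1[-2n,2n]$.

We repeat the step along the sequence $K_{j+1}=K_j^A$, for which $\sum_j1/K_j\le2/K_0$. The inner functions stay in $[-1,1]$ and converge uniformly. Their variations remain bounded, so their limits are continuous and of bounded variation. They do not depend on $f$. The outer functions converge uniformly and their derivatives converge in $L^1[-2n,2n]$, so their limits are absolutely continuous on this interval. By (c), the total value in the limit is $f$.

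By (2), each block contributes $4^n$ terms of the required form, with inner functions $\sigma_iu_i+\tau_iv_i$. A bank has at most $(4D)^n$ blocks, and $|\mathcal A|+2\le2^{8n+1}$. Hence $Q\le2^{8n+2}(16D)^n$. □

## 5 Universal t-Norms and t-Conorms

Smoothness is no restriction in classification, since every open set is the set on which some smooth function is positive. With one extra variable, a single smooth function describes all open sets. We use the classical construction of a universal open set [5] and the parametrization by arc length known from Kahane [4].

**Lemma 8.** *For each $p\ge2$ there are a number $N(p)=2^{O(p\log p)}$, continuous, strictly decreasing functions $\varphi_q:\mathbb R\to\mathbb R$, and Lipschitz functions $\psi_{q0},\ldots,\psi_{qp}$ on $[0,1]$ such that*

$$F(z,x)=\sum_{q=1}^{N(p)}\varphi_q\Big(\psi_{q0}(z)+\sum_{i=1}^p\psi_{qi}(x_i)\Big)$$

*is non-negative, and every open subset of $[0,1]^p$ equals $\{x:F(z,x)>0\}$ for some $z\in[0,1]$.*

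*Proof.* Let $V_1,V_2,\ldots$ be a base of the topology of $\mathbb R^p$. Write the points of the Cantor set with ternary digits $0$ and $2$. Choose open sets $O_j\subseteq\mathbb R$ that meet the Cantor set exactly in the points whose $j$-th digit is $2$. Then $\Omega=\bigcup_jO_j\times V_j$ is open, and every open subset of $\mathbb R^p$ is a section of $\Omega$ over a point of the Cantor set.

A series of non-negative bump functions with sufficiently small positive coefficients gives a smooth $f\ge0$ with $\{f>0\}=\Omega$. Apply Theorem 7 to $f$ with $n=p+1$, numbering the variables from $0$ to $p$.

For each $i$, the function $x\mapsto x+\sum_q\operatorname{Var}(\psi_{qi};[0,x])$ is continuous and strictly increasing. Divided by its value at $1$, it is a homeomorphism $l_i$ of $[0,1]$, and all $\psi_{qi}\circ l_i^{-1}$ are Lipschitz functions. We use these as the inner functions. A homeomorphism of the cube only permutes its open subsets, so all of them still occur as sections.

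Finally, extend each outer function by constants to $\mathbb R$. By Jordan's decomposition it is a difference $\varphi^+-\varphi^-$ of continuous, strictly decreasing functions. The function $\hat\varphi(w)=-\varphi^-(-w)$ is strictly decreasing too, and $-\varphi^-(w)=\hat\varphi(-w)$. Each term thus splits into two terms of the required kind, the second with negated inner functions. □

We come to the main result. All functions of Lemma 8, for all dimensions, are stored in disjoint pieces of one generator.

**Theorem 9.** *Let $S\ne\max$ be a continuous t-conorm, let $T_0$ be a continuous t-norm, and let $\varepsilon>0$. There is a strict t-norm $T$ with $\sup|T-T_0|\le\varepsilon$ such that, for every $p\ge2$, every open problem in $[0,1]^p$ is solved by $N(p)$ ramp rules per class. The fuzzy sets of these rules are Lipschitz continuous.*

*Proof.* By the approximation result quoted in Section 2, we may assume that $T_0$ is strict. Let $t_0$ be its generator. The decreasing homeomorphism $g_0=t_0^{-1}:[0,\infty)\to(0,1]$ is uniformly continuous. Choose $\rho>0$ such that $|g_0(y)-g_0(y')|\le\varepsilon$ whenever $|y-y'|\le3\rho$. Let $(\alpha,\beta)$ be a component of $S$ with generator $s$, and put $y^*=t_0(\alpha)\in(0,\infty]$.

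We change $g_0$ on pairwise disjoint compact intervals in $(0,y^*)$ of length at most $\rho$, which we call *windows*. We treat $p=2,3,\ldots$ in turn and use finitely many windows for each $p$.

Fix $p$. For $q\le N(p)$ and $1\le i\le p$ we choose positive numbers $y_{qi}^\uparrow$ and $y_{qi}^\downarrow$, and put

$$y_{qi}=y_{qi}^\uparrow+y_{qi}^\downarrow,\qquad y_q=\sum_{i=1}^py_{qi}.$$

We require that all these numbers are distinct, lie in $(0,y^*)$ and avoid the earlier windows, and that

$$g_0(y)\in(\alpha,\beta),\qquad s(g_0(y))<s(\beta)/N(p)\tag{8}$$

holds for $y=y_q$.

Such a choice exists. The earlier windows lie in a compact subset of $(0,y^*)$, and (8) holds for all $y<y^*$ sufficiently close to $y^*$ (sufficiently large, if $y^*=\infty$). So we take $y_{q1}^\uparrow$ close to $y^*$ and all remaining $y_{qi}^\uparrow,y_{qi}^\downarrow$ very small. These choices fill a non-empty open set, from which distinctness removes only finitely many hyperplanes. Surround each of the numbers by a window of its own, so short that (8) holds throughout the window of each $y_q$.

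Take the functions of Lemma 8, and let $\Gamma$ be larger than the Lipschitz constants and the absolute values of all $\psi_{qi}$. Then $x\mapsto\psi_{qi}(x)+\Gamma x$ is strictly increasing. Hence there is an increasing homeomorphism $k_{qi}$ of $\mathbb R$ with

$$k_{qi}\big(\psi_{qi}(x)+\Gamma x\big)=x\qquad(0\le x\le1).$$

With a number $\kappa=\kappa(p)>0$, we prescribe a function $g$ for $|w|\le(p+1)\Gamma$ by

$$\begin{aligned}
g(y_{qi}^\downarrow+\kappa w)&=g_0(y_{qi}^\downarrow)-\kappa\,k_{qi}(w),\\
g(y_{qi}^\uparrow+\kappa w)&=g_0(y_{qi}^\uparrow)-\kappa w,\\
g(y_{qi}+\kappa w)&=g_0(y_{qi})-\kappa w,\\
s\big(g(y_q+\kappa w)\big)&=s(g_0(y_q))+\kappa\,\varphi_q(w).
\end{aligned}\tag{9}$$

For small $\kappa$, each line defines a continuous, strictly decreasing function on an interval in the interior of the corresponding window. Its values lie in the interior of the image of that window under $g_0$. We extend it linearly on both sides so that it agrees with $g_0$ at the endpoints of the window.

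Having done this for all $p$, put $g=g_0$ outside the windows. Then $g$ maps each window onto the same interval as $g_0$. It is therefore a strictly decreasing bijection $[0,\infty)\to(0,1]$, hence a homeomorphism. Let $T$ be the strict t-norm generated by $t=g^{-1}$, so that

$$T(g(y),g(y'))=g(y+y').$$

We have $|t-t_0|\le\rho$ on $(0,1]$. For $a,b>0$, the number $t_0(T(a,b))$ thus differs from $t_0(a)+t_0(b)$ by at most $3\rho$. This gives $\sup|T-T_0|\le\varepsilon$.

Now let $(U_C)$ be an open problem in $[0,1]^p$. For each class choose $z_C$ with $U_C=\{x:F(z_C,x)>0\}$. For each $q\le N(p)$ we define a rule $R$ with conclusion $C$. Put $e_1=\psi_{q0}(z_C)$ and $e_i=0$ for $i>1$. By (9), the functions

$$\begin{aligned}
\nu_i^\downarrow(x)&=g\big(y_{qi}^\downarrow+\kappa(\psi_{qi}(x)+\Gamma x)\big)=g_0(y_{qi}^\downarrow)-\kappa x,\\
\nu_i^\uparrow(x)&=g\big(y_{qi}^\uparrow+\kappa(e_i-\Gamma x)\big)=g_0(y_{qi}^\uparrow)-\kappa e_i+\kappa\Gamma x
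\end{aligned}$$

are ramps. Their conjunction

$$\mu_R^{(i)}(x)=g\big(y_{qi}+\kappa(e_i+\psi_{qi}(x))\big)=g_0(y_{qi})-\kappa\big(e_i+\psi_{qi}(x)\big)$$

is Lipschitz continuous. The rule fires to the degree

$$\mu_R(x)=g\Big(y_q+\kappa\Big(\psi_{q0}(z_C)+\sum_{i=1}^p\psi_{qi}(x_i)\Big)\Big).\tag{10}$$

Since (8) holds throughout the window of $y_q$, formula (1) applies to these degrees. The last line of (9) then yields

$$s(\mu_C(x))=\sum_qs(g_0(y_q))+\kappa F(z_C,x).\tag{11}$$

The first sum does not depend on $C$. If $x\in U_C$, then $F(z_C,x)>0$ and $F(z_{C'},x)=0$ for all $C'\ne C$, so $\mathcal R(x)=C$. If $x$ lies in no class, all classes receive the same degree, so $\mathcal R(x)$ is *unknown*. □

Only the offsets of the increasing ramps for the first attribute depend on the problem. For each class they are determined by the single real number $z_C$.

If the t-norm is prescribed, the outer functions can be stored in the t-conorm instead.

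**Theorem 10.** *Let $T\ne\min$ be a continuous t-norm, let $S_0$ be a continuous t-conorm, and let $\varepsilon>0$. There is a strict t-conorm $S$ with $\sup|S-S_0|\le\varepsilon$ such that, for every $p\ge2$, every open problem in $[0,1]^p$ is solved by $N(p)$ rules per class with continuous fuzzy sets.*

*Proof.* We may assume that $S_0$ is strict, with generator $s_0$. Choose $\rho>0$ such that $s_0^{-1}$ varies by at most $\varepsilon$ on intervals of length $3\rho$. Let $(\alpha,\beta)$ be a component of $T$ with generator $t$, and put $g=t^{-1}$.

Choose pairwise disjoint compact intervals of positive length in $(\alpha,\beta)$, one for each pair $(p,q)$ with $q\le N(p)$, such that $s_0$ varies by at most $\rho$ on each of them. For fixed $p$, choose $y_q$ with $g(y_q)$ in the interior of the interval for $(p,q)$. With $\Gamma$ as before and a small $\kappa=\kappa(p)>0$, prescribe

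$$s\big(g(y_q+\kappa w)\big)=s_0(g(y_q))+\kappa\,\varphi_q(w)\qquad(|w|\le(p+1)\Gamma).$$

This defines a continuous, strictly increasing function near $g(y_q)$, because $g$ and $\varphi_q$ are both strictly decreasing. As in the previous proof, it extends to an increasing homeomorphism $s:[0,1]\to[0,\infty]$ that equals $s_0$ outside the chosen intervals. Since $|s-s_0|\le\rho$ on $[0,1)$, the strict t-conorm $S$ generated by $s$ satisfies $\sup|S-S_0|\le\varepsilon$.

With $z_C$ and $e_i$ as before, give the $q$-th rule for class $C$ the fuzzy sets

$$\mu_R^{(i)}(x)=g\big(y_q/p+\kappa(e_i+\psi_{qi}(x))\big).$$

For small $\kappa$, independently of $z_C$, all arguments and their sum lie in $(0,t(\alpha))$. Hence (10) holds. We obtain (11) with the constant $\sum_qs_0(g(y_q))$, and the conclusion follows as before. □

Theorems 1, 9 and 10 together give the following characterization.

**Corollary 11.** *A continuous t-conorm belongs to a universal pair if and only if it is not the maximum. A continuous t-norm belongs to a universal pair if and only if it is not the minimum.*

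## 6 Conclusions

Fuzzy classifiers with continuous operations and continuous fuzzy sets can solve exactly the problems with open classes. One pair of operations and a number of rules per class that depends only on the dimension suffice for all of them. In [6] the bounded sum and the Łukasiewicz t-norm were each shown to yield hyperplanes with an arbitrary partner. With a suitable partner, each of them yields every open problem. Among continuous operations, only the maximum and the minimum lack such a partner.

These results concern capabilities in principle. By Theorem 1, a universal pair cannot be given by finitely many formulas in arithmetic, $\exp$ and $\log$. Our ramps have very small slopes, and the decisions rest on very small differences of membership degrees.

Two questions remain open. The first is the number of rules needed for two-class problems, which lies between $p-1$ and $2^{O(p\log p)}$. The second concerns the shape of the fuzzy sets. Our premises use two monotone conditions per attribute, and their conjunction need not be piecewise monotone. We do not know whether some continuous pair remains universal when only one continuous, piecewise monotone condition per attribute is allowed.
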